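\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\pv}{\mathrm{p.v.}\!}

\title{Sharp Error Bounds and Resolution Limits for Distance Transform Gradient Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the distance transform of $K$ points in the plane. The power spectrum of the wave function $\exp(iS/\tau)$ is known to converge, on each fixed angular bin, to the distribution of $\nabla S$ as $\tau\to0$. We determine the error of this approximation up to $O(\tau)$, uniformly over all angular bins. Its largest value is $c\,\tau\log(1/\tau)+O(\tau)$, with an explicit constant $c$ determined by the corners of the Voronoi cells. We deduce that, for $K\ge2$, shrinking bins recover the gradient density \emph{if and only if} their angular and radial widths are both large compared with $\tau$. Finally, in every dimension, we bound the error by a constant times $\min(1,K\sqrt\tau)$ regardless of the positions of the points, and show that this is sharp for large $K$. The proofs rest on estimates of the Hilbert transform along one-dimensional slices of the cells.
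\end{abstract}

\section{Introduction}

Distance transforms turn a shape, given as a set of points, into a scalar field. They are a basic tool in level set methods and computer vision \cite{Osher}, where the distribution of gradient orientations is a widely used descriptor \cite{Dalal}. For a point-set $Y=\{Y_1,\dots,Y_K\}$ in a bounded domain $\Omega\subset\mathbb R^D$, the distance transform is
\[
S(X)=\min_kS_k(X),\qquad S_k(X)=|X-Y_k|.
\]
Since $|\nabla S|=1$ almost everywhere, the distribution of $\nabla S$ for $D=2$ is described by a density $P(\omega)$ on orientations.

Gurumoorthy and Rangarajan \cite{GR12} showed that $P$ can be recovered from the \emph{complex wave representation} (CWR) $\phi=\exp(iS/\tau)$ without differentiating $S$. They trim a fraction $\epsilon>0$ from both ends of each ray of each Voronoi cell, and form the normalized power spectrum $P^\epsilon_\tau$ of the remaining wave. Their main theorem states that, in polar frequency coordinates,
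\begin{equation}\label{eq:old}
E_\tau(\omega_0,\Delta,\delta)\equiv\int_{\omega_0}^{\omega_0+\Delta}\Big\{\int_{|\tilde r-1|\le\delta}P_\tau^\epsilon(\tilde r,\omega)\,\tilde r\,d\tilde r-P(\omega)\Big\}d\omega\longrightarrow0
\end{equation}
as $\tau\to0$, with $Y,\epsilon,\omega_0,\Delta$ and $\delta$ fixed.

Analogous limits hold for smooth phases with almost everywhere nonsingular Hessian, in one dimension \cite{GRB} and in any dimension \cite{GRC}. For a sampled one-dimensional phase, an error bound $O(\tau)$ is proved in \cite{GR14}. The bins in \cite{GRC,GR14} are independent of $\tau$ and avoid the values taken by the gradient on the boundary. These results do not apply to a distance transform: its Hessian is singular, and \emph{every} orientation occurs on the boundary of every cell.

Three questions about (\ref{eq:old}) therefore remain. How large is the error? How fast may the bins shrink? How fast may the number of points grow? We answer all three.

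\section{Main Contribution}

Our main result, Theorem~\ref{thm:main}, replaces (\ref{eq:old}) by a formula whose remainder is $O(\tau)$ uniformly in $\omega_0$ and $\Delta$. It covers the untrimmed wave ($\epsilon=0$) as well. Let $R_k(\theta)$ be the length of the ray of the $k$th cell in the direction $\theta$, let $J(\theta)$ be the jump of $\sum_k|R_k'|$ at $\theta$, and let $L^\epsilon$ be the area of the trimmed domain. The formula implies
\begin{equation}\label{eq:sup}
\sup_{\omega_0,\Delta}|E_\tau(\omega_0,\Delta,\delta)|=\frac{\max J-\min J}{4\pi L^\epsilon}\,\tau\log\frac1\tau+O(\tau).
\end{equation}

In \cite{GR12} the density itself is obtained by letting $\Delta\to0$ \emph{after} $\tau\to0$. Theorem~\ref{thm:res} identifies all the simultaneous limits that work. For $K\ge2$ they are exactly those with $\Delta/\tau\to\infty$ and $\delta/\tau\to\infty$.

The constants in (\ref{eq:sup}) depend on the point-set. Theorem~\ref{thm:K} gives the bound $CK\sqrt\tau$ in every dimension $D\ge2$, with no separation assumption on the points, together with a matching lower bound. Convergence is thus uniform over all $K$-point sets exactly when $K^2\tau\to0$.

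\subsection{Relation to semiclassical analysis and diffraction}

The qualitative limit (\ref{eq:old}) also follows, in any dimension, from the description of the Wigner measure of a WKB state by Lions and Paul \cite{LP}. Lemma~\ref{lem:smooth} below is a quantitative form of that standard computation for smooth test functions. The difficulty here is that a bin has sharp edges in frequency while a cell has sharp edges in space. Such pairs of cutoffs are known to produce logarithms in trace asymptotics \cite{LW,Sobolev}, although those results do not concern an individual wave. The picture that guides our proof, in which errors are carried by waves diffracted at edges, is classical in optics \cite{Keller}.

\section{The Gradient Density Function and the Geometry of the Cells}\label{sec:geom}

Let $\Omega\subset\mathbb R^2$ be a polygon of area $L$ and diameter $C_0$. Let $\mathcal D_k$ be the set of points of $\Omega$ at which $S=S_k$. As in \cite{GR12}, each $\mathcal D_k$ is taken to be a convex polygon with $Y_k$ in its interior. This is automatic when $\Omega$ is convex and the $Y_k$ are distinct interior points. Put $e(\theta)=(\cos\theta,\sin\theta)$. For $0\le\epsilon<\frac12$, the trimmed cells are
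\[
U_k=\{Y_k+re(\theta):\ \epsilon R_k(\theta)\le r\le(1-\epsilon)R_k(\theta)\}.
\]
Their total area is $L^\epsilon=(1-2\epsilon)L$. Let $\nu$ be the distribution of $\nabla S$ at a uniform random point of $\bigcup_kU_k$. In polar coordinates one finds, for every $\epsilon$, the orientation density
\[
P(\theta)=\frac1{2L}\sum_kR_k^2(\theta).
\]
Each $R_k$ is positive, Lipschitz and piecewise smooth. Define
\[
V(\theta)=\sum_k|R_k'(\theta)|,\qquad J(\theta)=V(\theta+)-V(\theta-).
\]
The jump $J$ vanishes except possibly at the finitely many directions from a source to a corner of its cell.

Throughout, $0<\tau\le1$. Unless stated otherwise, the constants $C$ and those implied by $O(\cdot)$ may depend on $\Omega,Y,\epsilon$ and a fixed $\delta$. They never depend on $\tau$ or on any angle.

Given an orientation $\omega$, we use in the $k$th cell the coordinates
\[
x=(X-Y_k)\cdot e'(\omega),\qquad h=(X-Y_k)\cdot e(\omega).
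\]
The \emph{slice} $I_k(h)$ is the set of $x$ with $(x,h)\in U_k$. On it, $S$ equals $s(x)=\sqrt{x^2+h^2}$. We ignore $h=0$ and the heights of the corners. A nonempty slice then consists of one or two intervals. Let $q=q_k(h)$ be the smallest of the numbers $|c|$ and $|c-c'|$, where $c\ne c'$ run over its endpoints.

\begin{lemma}\label{lem:geom}
Let $\mathcal Z_k$ be the set of the at most four points of $\partial U_k$ with $x=0$. Every point $(c,h)\in\partial U_k$ lies within $C|c|$ of $\mathcal Z_k$. Moreover, integrating over the nonempty slices,
\begin{equation}\label{eq:q}
\int\frac{dh}{q^2+\tau}\le\frac C{\sqrt\tau}.
\end{equation}
\end{lemma}
\begin{proof}
A boundary point has the form $Y_k+\lambda R_k(\theta)e(\theta)$ with $0\ne\lambda\in\{\epsilon,1-\epsilon\}$, and $c=\lambda R_k(\theta)\sin(\theta-\omega)$. Hence $\theta$ is within $C|c|$ of $\omega$ or $\omega+\pi$. The first claim follows because $R_k$ is Lipschitz.

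Two endpoints $c\ne c'$ of a slice lie on different edges. If $|c-c'|$ is below a constant, these edges share a corner, and both points are within $C|c-c'|$ of it. Together with the first claim, this shows that $\{h:q\le t\}$ has measure at most $Ct$ for all $t>0$. Summing over dyadic ranges of $q$ gives (\ref{eq:q}).
\end{proof}

\section{Properties of the Power Spectrum of the CWR}\label{sec:spec}

Let $\phi_k=1_{U_k}e^{iS_k/\tau}$ and $\phi=\sum_k\phi_k$. The scaled Fourier transform and the power spectrum are
\[
F_\tau^\epsilon(\xi)=\frac1{(2\pi\tau)^{D/2}\sqrt{L^\epsilon}}\int\phi(X)e^{-i\xi\cdot X/\tau}dX,\qquad P_\tau^\epsilon=|F_\tau^\epsilon|^2.
\]
In the plane we write $\xi=\tilde re(\omega)$ with $\tilde r>0$. We display $D$ because Section~\ref{sec:K} uses the same definitions for a convex body in $\mathbb R^D$, with $U_k=\mathcal D_k$ and $L^\epsilon=|\Omega|$. By Plancherel's theorem, $d\mu_\tau=P_\tau^\epsilon d\xi$ is a probability measure.

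For a bounded function $m$, let $T_m$ be the operator that multiplies the scaled Fourier transform by $m(\xi)$. With $\langle f_1,f_2\rangle=\int f_1\overline{f_2}$, put
\[
\mathcal E(m)\equiv\langle T_m\phi,\phi\rangle-\langle m(\nabla S)\phi,\phi\rangle=L^\epsilon\Big(\int m\,d\mu_\tau-\int m\,d\nu\Big).
\]
For $m\in C_c^\infty$, write $m(\xi)=\int\check m(z)e^{iz\cdot\xi}dz$ and $\|m\|_*=\int|\check m(z)|(1+|z|^2)dz$. The next lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $m\in C_c^\infty$ and $r_m=T_m\phi-m(\nabla S)\phi$. In either of the two settings above, $\|r_m\|_\infty\le2\|m\|_*$ and
\[
|\mathcal E(m)|\le\|r_m\|_1\le CK\tau\|m\|_*,
\]
where $C$ depends only on $\Omega$. In the setting of Section~\ref{sec:geom} we also have
\begin{equation}\label{eq:weighted}
\sup_{Z\in\mathbb R^2}\int|r_m(X)|\,|X-Z|^{-1/2}dX=O(\tau\|m\|_*).
\end{equation}
\end{lemma}

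Given $0<\delta\le\infty$, fix a smooth $w$ with $0\le w\le1$ and $w(1)=1$, supported where $|\tilde r-1|<\min(\delta,\frac12)$. The lemma shows that the spectrum concentrates on the unit sphere at the rate
\begin{equation}\label{eq:circle}
\mu_\tau\{||\xi|-1|>\min(\delta,\tfrac12)\}\le\int(1-w(|\xi|))\,d\mu_\tau\le C_{\Omega,\delta}K\tau/L^\epsilon.
\end{equation}

We shall repeatedly use van der Corput's lemma \cite[Chapter VIII]{Stein}: if $\psi'$ is monotone and $|\psi'|\ge\lambda$ on an interval, the integral of $e^{i\psi}$ over it is $O(1/\lambda)$. Define
\[
\ell(x)=\tau+\frac{\tau|h|}{|x|+\sqrt{\tau|h|}}.
\]
For every bounded interval $I\subset\{|x|\ge p\}$,
\begin{equation}\label{eq:vdc}
\Big|\int_Ie^{is(x)/\tau}dx\Big|\le C\ell(p).
\end{equation}
Indeed, for $p\ge\sqrt{\tau|h|}$ this follows from $1/s'(p)\le1+|h|/p$. For smaller $p$, bound the part $|x|\le\sqrt{\tau|h|}$ by its length. Integration by parts allows us to insert an amplitude, at the cost of a factor equal to its supremum plus its total variation. For bounded $p$ and $h$ we have
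\begin{equation}\label{eq:ell}
\ell(p)\le C\tau/(p+\sqrt\tau).
\end{equation}

\section{The Error in a Gradient Histogram Bin}

We can now state the main result. In it, $|\omega-\theta|$ is the distance on the circle, and the choice $\delta=\infty$ corresponds to integrating over all radii.

\begin{theorem}\label{thm:main}
Let $0\le\epsilon<\frac12$ and $0<\delta\le\infty$, and put
\[
\mathcal L_\tau(\omega)=\sum_\theta J(\theta)\log\frac1{|\omega-\theta|+\sqrt\tau}.
\]
Then, uniformly in $\omega_0$ and in $0<\Delta\le2\pi$,
\[
E_\tau(\omega_0,\Delta,\delta)=\frac{\tau}{2\pi L^\epsilon}\big[\mathcal L_\tau(\omega_0+\Delta)-\mathcal L_\tau(\omega_0)\big]+O(\tau).
\]
\end{theorem}

\subsection{An Intuitive Examination of Theorem~\ref{thm:main}}

Cutting off the wave $e^{ipx/\tau}$ at a point sends a mass $\tau/(2\pi|p|)$ to frequencies of the sign opposite to $p$. Consider the side of a bin at the orientation $\omega$. A ray at the angle $\omega+\vartheta$ has transverse frequency close to $\vartheta$. The rays in an angle $d\vartheta$ end on a piece of edge which cuts slices of total thickness about $|R_k'|d\vartheta$. The net mass carried across the side of the bin should therefore be
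\[
\frac\tau{2\pi}\int\frac{V(\omega+\vartheta)}\vartheta\,d\vartheta,
\]
with the integral cut off at the Fresnel angle $|\vartheta|=\sqrt\tau$. The flows in the two directions nearly cancel unless $V$ jumps, in which case a logarithm survives. The proof must justify this and show that interference between cells contributes only $O(\tau)$.

\subsection{Proof of Theorem~\ref{thm:main}}

The argument has three steps. The lemmas it uses are proved in the appendices, and Table~\ref{tab} collects the notation.

\begin{table}[ht]
\caption{Symbols used in the proof}\label{tab}
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline\hline
$N(\omega)$ & Error due to the side of a bin at the orientation $\omega$.\\ \hline
$H$ & Multiplication by the sign of the frequency along a slice.\\ \hline
$\chi,\ A$ & Angular cutoff, and its value $\chi(h/s)$ at the gradient.\\ \hline
$g$ & The quotient $A/s'$, which weights the endpoints of a slice.\\ \hline
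$q$ & Separation of the endpoints from each other and from $0$.\\ \hline
\end{tabular}
\end{table}

\subsection*{Isolating the two sides of the bin}

Fix a smooth real function $\chi$ with $\chi(t)=1$ for $t\ge\cos\frac12$ and $\chi(t)=0$ for $t\le\cos1$. Define
\[
m_\omega(\tilde re(\theta))=w(\tilde r)\chi(\cos(\theta-\omega)),\qquad N(\omega)=\mathcal E\big(m_\omega(\xi)\sgn(\xi\cdot e'(\omega))\big).
\]
By (\ref{eq:circle}), replacing the radial cutoff in (\ref{eq:old}) by $w$ changes $E_\tau$ by $O(\tau)$. The derivative of the periodic function $\zeta(\vartheta)=\frac12\chi(\cos\vartheta)\sgn(\sin\vartheta)$ is a unit point mass at $0$ plus a smooth function. Hence
\[
1_{[\omega_0,\omega_0+\Delta]}(\theta)-\zeta(\theta-\omega_0)+\zeta(\theta-\omega_0-\Delta)
\]
agrees almost everywhere with a smooth function on the circle, with bounds on all derivatives independent of $\omega_0$ and $\Delta$. Applying Lemma~\ref{lem:smooth} to its product with $w$ gives
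\begin{equation}\label{eq:sides}
L^\epsilon E_\tau(\omega_0,\Delta,\delta)=\tfrac12N(\omega_0)-\tfrac12N(\omega_0+\Delta)+O(\tau).
\end{equation}

\subsection*{Decoupling the cells}

Fix $\omega$. The multiplier $\sgn(\xi\cdot e'(\omega))$ acts on each line parallel to $e'(\omega)$ as the self-adjoint operator
\[
Hf(x)=\frac i\pi\,\pv\int\frac{f(x')}{x-x'}dx'.
\]
Let $A=m_\omega(\nabla S)$, which equals $\chi(h/s)$ in each cell. Then $T_{m_\omega}\phi=A\phi+r_{m_\omega}$. Since $N(\omega)$ is real,
\[
N(\omega)=\Rea\langle r_{m_\omega},H\phi\rangle+\sum_{j,k}\Rea\langle H(A\phi_j),\phi_k\rangle-\sum_k\int_{U_k}A\sgn x\,dX.
\]

\begin{lemma}\label{lem:rem}
We have $\langle r_{m_\omega},H\phi\rangle=O(\tau)$.
\end{lemma}

\begin{lemma}\label{lem:cross}
If $j\ne k$, then $\langle H(A\phi_j),\phi_k\rangle=O(\tau)$.
\end{lemma}

The proofs are in Appendices~\ref{app:rem} and \ref{app:cross}. The terms with $j=k$ are evaluated one slice at a time by the next lemma, proved in Appendix~\ref{app:slice}.

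\begin{lemma}\label{lem:slice}
Let $I=I_k(h)$ be nonempty, $f=1_Ie^{is/\tau}$ and $g=A/s'$. Then
\[
\Rea\langle H(Af),f\rangle-\int_IA\sgn x\,dx=-\frac\tau\pi\sum_{\substack{c\in\partial I\\|c|\ge\sqrt\tau}}g(c)+O\Big(\frac{\tau^{3/2}}{q^2+\tau}+\tau\int_I\frac{dx}{s(x)}\Big).
\]
\end{lemma}

\subsection*{Integrating along the boundaries}

We integrate Lemma~\ref{lem:slice} over $h$. The error contributes $O(\tau)$, by (\ref{eq:q}) and the integrability of $1/S_k$ on $U_k$. Therefore
\[
N(\omega)=-\frac\tau\pi\sum_k\int_{\partial U_k\cap\{|x|\ge\sqrt\tau\}}g\,|dh|+O(\tau).
\]
Consider the boundary curve $r=\lambda R_k(\theta)$, where $0\ne\lambda\in\{\epsilon,1-\epsilon\}$, and put $\vartheta=\theta-\omega\in[-\pi,\pi]$. There $g=\chi(\cos\vartheta)/\sin\vartheta$. This vanishes for $|\vartheta|>1$ and equals $1/\vartheta+O(1)$ otherwise. Also
\[
|dh|=\lambda|R_k'\cos\vartheta-R_k\sin\vartheta|\,d\vartheta=\lambda\big(|R_k'|+O(|\vartheta|)\big)d\vartheta.
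\]
For $|\vartheta|\le1$, the conditions $|x|\ge\sqrt\tau$ and $|\vartheta|\ge\sqrt\tau$ differ only where $|\vartheta|$ is comparable to $\sqrt\tau$. Exchanging them changes the integral by $O(1)$. The values of $\lambda$ add up to $1$, so
\[
N(\omega)=-\frac\tau\pi\int_{\sqrt\tau}^1\frac{V(\omega+\vartheta)-V(\omega-\vartheta)}\vartheta\,d\vartheta+O(\tau).
\]
For almost every $\vartheta$, the numerator equals $\sum_{|\theta-\omega|<\vartheta}J(\theta)+O(\vartheta)$. The integral is thus
\[
\sum_\theta J(\theta)\log^+\frac1{\max(|\omega-\theta|,\sqrt\tau)}+O(1)=\mathcal L_\tau(\omega)+O(1).
\]
We have shown that $N(\omega)=-\frac\tau\pi\mathcal L_\tau(\omega)+O(\tau)$. Substitution in (\ref{eq:sides}) proves Theorem~\ref{thm:main}.

\section{Consequences of the Main Theorem}

The histogram estimate of the density is
\[
\widehat P_\tau(\omega)=\frac1\Delta\int_\omega^{\omega+\Delta}Q_\tau(\theta)\,d\theta,\qquad Q_\tau(\theta)=\int_{|\tilde r-1|\le\delta}P_\tau^\epsilon(\tilde r,\theta)\,\tilde r\,d\tilde r.
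\]

\begin{corollary}\label{cor:rate}
Fix $0<\delta\le\infty$. Then (\ref{eq:sup}) holds, and
\begin{equation}\label{eq:dens}
\sup_\omega|\widehat P_\tau(\omega)-P(\omega)|\le C(\Delta+\tau/\Delta).
\end{equation}
For a fixed bin, with an implied constant that may depend on the bin,
\[
E_\tau(\omega_0,\Delta,\delta)=\frac{J(\omega_0+\Delta)-J(\omega_0)}{4\pi L^\epsilon}\,\tau\log\frac1\tau+O(\tau).
\]
\end{corollary}
\begin{proof}
For fixed $\omega$, $\mathcal L_\tau(\omega)=\frac12J(\omega)\log(1/\tau)+O_\omega(1)$, which gives the last claim. For arbitrary $\omega$, all terms of $\mathcal L_\tau(\omega)$ are uniformly bounded except that of the nearest jump. Its logarithm lies between $-C$ and $\frac12\log(1/\tau)$. Since $\min J\le0\le\max J$, we get $\max\mathcal L_\tau=\frac12\max J\,\log(1/\tau)+O(1)$, and likewise for the minimum. This gives (\ref{eq:sup}).

Finally, $\mathcal L_\tau$ has Lipschitz constant at most $C/\sqrt\tau$, so $|E_\tau|\le C(\tau+\Delta\sqrt\tau)$. As $P$ is Lipschitz and $\sqrt\tau\le\Delta+\tau/\Delta$, (\ref{eq:dens}) follows.
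\end{proof}

The logarithm does occur. For one source at the center of $[-a,a]\times[-b,b]$, direct computation gives
\[
\max J=-\min J=\sqrt{a^2+b^2}\;|a/b-b/a|,
\]
which vanishes only for a square.

We now let both widths of the bin depend on $\tau$.

\begin{theorem}[Resolution Theorem]\label{thm:res}
Let $\tau\to0$ along a sequence, with $\Delta=\Delta(\tau)\to0$ and $\delta=\delta(\tau)\in(0,\infty]$. For $K\ge2$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta/\tau\to\infty$ and $\delta/\tau\to\infty$;
\item[(ii)] $\widehat P_\tau\to P$ uniformly;
\item[(iii)] $\widehat P_\tau\to P$ in $L^1(0,2\pi)$.
\end{enumerate}
The implication from {\rm(i)} to {\rm(ii)} also holds for $K=1$.
\end{theorem}

The proof needs the shape of the spectrum at distance $O(\tau)$ from the unit circle. Put $y_k=Y_k\cdot e(\omega)$ and
\[
b_k(y;\omega)=\sqrt{y-y_k}\quad\text{for }\ \epsilon R_k(\omega)\le y-y_k\le(1-\epsilon)R_k(\omega),
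\]
with $b_k=0$ for other $y$. Let $\hat b_k(\sigma;\omega)=(2\pi)^{-1/2}\int b_ke^{-i\sigma y}dy$. Appendix~\ref{app:profile} proves the following.

\begin{lemma}\label{lem:profile}
For each $M>0$, uniformly in $\omega$ and in $|\sigma|\le M$,
\[
\sqrt{\tau L^\epsilon}\,F_\tau^\epsilon\big((1+\tau\sigma)e(\omega)\big)=e^{i\pi/4}\sum_ke^{-iy_k/\tau}\,\hat b_k(\sigma;\omega)+o(1).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:res}}

Let $Q_\tau^M$ denote $Q_\tau$ for $\delta=M\tau$. By the lemma, uniformly in $\omega$,
\begin{equation}\label{eq:QM}
Q_\tau^M=\sum_{j,k}\rho^M_{jk}\,e^{-i(Y_j-Y_k)\cdot e(\omega)/\tau}+o(1),\qquad\rho_{jk}^M=\frac1{L^\epsilon}\int_{-M}^M\hat b_j\overline{\hat b_k}\,d\sigma.
\end{equation}
Put $\rho_{jk}=(L^\epsilon)^{-1}\int b_jb_k\,dy\ge0$. All these coefficients are continuous in $\omega$, and $\sum_k\rho_{kk}=P$. By Plancherel's and Dini's theorems, $\rho_{kk}^M\to\rho_{kk}$ uniformly as $M\to\infty$. The Cauchy--Schwarz inequality then gives
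\[
\eta_M\equiv\sum_{j,k}\|\rho_{jk}^M-\rho_{jk}\|_\infty\to0.
\]
For each nonzero difference $v$ of two sources, let $\rho_v$ be the sum of the $\rho_{jk}$ with $Y_j-Y_k=v$. Thus
\begin{equation}\label{eq:osc}
\Big\|Q_\tau^M-P-\sum_v\rho_ve^{-iv\cdot e/\tau}\Big\|_\infty\le\eta_M+o(1).
\end{equation}

\subsection*{Sufficiency}

Assume (i). If $v\cdot e'(\omega)=0$, the two rays defining each term of $\rho_v(\omega)$ lie on one line and in different cells. Hence $\rho_v(\omega)=0$. By continuity, $\rho_v$ is uniformly small where $|v\cdot e'(\omega)|\le\gamma$ and $\gamma$ is small. At the other $\omega$, the average of $e^{-iv\cdot e/\tau}$ over $[\omega,\omega+\Delta]$ is $O(\tau/(\gamma\Delta))$ for small $\Delta$, by van der Corput's lemma. Since $\rho_v$ is uniformly continuous, the average of $\rho_ve^{-iv\cdot e/\tau}$ tends to zero uniformly in $\omega$.

Eventually $Q_\tau\ge Q_\tau^M$, so (\ref{eq:osc}) gives $\widehat P_\tau\ge P-\eta_M-o(1)$ for every $M$. On the other hand, $\widehat P_\tau$ increases with $\delta$, and (\ref{eq:dens}) with $\delta=\infty$ gives $\widehat P_\tau\le P+o(1)$. This proves (ii), which implies (iii).

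\subsection*{Necessity}

Assume (iii). We use the fact that $\int\psi\,e^{iv\cdot e/\tau}d\omega\to0$ for $v\ne0$ and $\psi\in L^1$, which follows from the Riemann--Lebesgue lemma.

Suppose that $\delta\le M\tau$ along a subsequence. By (\ref{eq:QM}),
\[
\int\widehat P_\tau\le\int Q^M_\tau\longrightarrow\sum_k\int\rho_{kk}^M<1.
\]
The last inequality is strict because the nonzero entire function $\hat b_k$ cannot vanish on $|\sigma|>M$. This contradicts (iii), so $\delta/\tau\to\infty$. It follows that
\[
\|Q_\tau-Q_\tau^M\|_1\le1-\int Q_\tau^M\le2\pi\eta_M+o(1)
\]
for every $M$. By (\ref{eq:osc}), $Q_\tau-P-\sum_v\rho_ve^{-iv\cdot e/\tau}\to0$ in $L^1$.

Now suppose that $\Delta/\tau\to\kappa<\infty$ along a subsequence. Then $\Delta^2/\tau\to0$, and averaging over the bin gives
\[
\widehat P_\tau-P-\sum_v\rho_v\gamma_ve^{-iv\cdot e/\tau}\to0\ \text{ in }L^1,\qquad\gamma_v(\omega)=\int_0^1e^{-i\kappa t\,v\cdot e'(\omega)}dt.
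\]
Fix $v=Y_1-Y_2$ and integrate against $\overline{\gamma_v}e^{iv\cdot e/\tau}$. By (iii) we obtain $\int\rho_v|\gamma_v|^2=0$. Since $\gamma_v$ has finitely many zeros, $\rho_{12}$ vanishes identically.

This is impossible. The midpoints of the supports of $b_1$ and $b_2$ differ by $v\cdot e+(R_1-R_2)/2$. This number is positive at $e=v/|v|$, where $R_2\le|v|/2$. It is negative at $e=-v/|v|$, where $R_1\le|v|/2$. So the midpoints coincide at some $\omega$, and there $\rho_{12}(\omega)>0$. This proves (i) and Theorem~\ref{thm:res}.

\begin{corollary}
Let $K\ge2$ and fix $\delta$. As $\tau\to0$, the supremum in (\ref{eq:sup}) has exact order $\tau\log(1/\tau)$ if $J\not\equiv0$, and exact order $\tau$ if $J\equiv0$.
\end{corollary}
\begin{proof}
Only the lower bound for $J\equiv0$ remains. If the supremum were $o(\tau)$ along a sequence, the choice $\Delta=\tau$ would satisfy (ii) of Theorem~\ref{thm:res} but not (i).
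\end{proof}

\section{Arbitrary Point-Sets in Arbitrary Dimensions}\label{sec:K}

Let $D\ge2$, and let $\Omega\subset\mathbb R^D$ be compact and convex with nonempty interior. The sources may now lie anywhere in $\Omega$, and the cells are not trimmed. Fix $n\ge2$ and $0<\delta\le\infty$. A \emph{bin} is a set
\[
B=\{\xi:\ ||\xi|-1|\le\delta,\ \ \xi\cdot v_1>0,\ \dots,\ \xi\cdot v_n>0\}
\]
with arbitrary unit vectors $v_j$. In the plane, up to null sets, every bin in (\ref{eq:old}) is a disjoint union of two such sets. Let $\mathcal M(K,\tau)$ be the supremum of $|\mu_\tau(B)-\nu(B)|$ over all bins and all sets of at most $K$ sources. In this section and in Appendix~\ref{app:half}, constants depend only on $\Omega$, $n$ and $\delta$.

\begin{theorem}\label{thm:K}
There are positive constants $C,K_0,\tau_0$ such that
\[
C^{-1}\min(1,K\sqrt\tau)\le\mathcal M(K,\tau)\le C\min(1,K\sqrt\tau).
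\]
The upper bound holds for all $K\ge1$ and $\tau\le1$, and the lower bound for $K\ge K_0$ and $\tau\le\tau_0$. In particular, if $K$ depends on $\tau$ and $\tau\to0$, then $\mathcal M(K,\tau)\to0$ if and only if $K^2\tau\to0$.
\end{theorem}

\subsection{An Intuitive Examination of Theorem~\ref{thm:K}}

A row of sources with spacing of order $\sqrt\tau$ produces a nearly plane wave on a strip of width about $K\sqrt\tau$. A fixed share of its energy lies within an angle of order $\sqrt\tau/K$. The true gradients on the strip are spread over the larger angle $\sqrt\tau$, so a narrow bin receives too much mass. The upper bound says that no configuration does worse.

\subsection{Proof of Theorem~\ref{thm:K}}

Let $\Pi_j$ be the Fourier projection onto $\{\xi\cdot v_j>0\}$. Let $\Theta_j$ be multiplication by the indicator of $\{\nabla S\cdot v_j>0\}$. Call a function \emph{admissible} if it equals $\sum_k1_{W_k}e^{iS_k/\tau}$ with convex sets $W_k\subset\mathcal D_k$. The wave $\phi$ is admissible. Each $\Theta_j$ preserves admissibility, since it intersects $W_k$ with a half-space. Appendix~\ref{app:half} proves the following.

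\begin{lemma}\label{lem:half}
If $f$ and $\tilde f$ are admissible, then $|\langle(\Pi_j-\Theta_j)f,\tilde f\rangle|\le CK\sqrt\tau$.
\end{lemma}

\subsection*{The upper bound}

Since $\Pi_j$ and $\Theta_j$ are orthogonal projections, the lemma also gives, for admissible $f$,
\[
\|(\Pi_j-\Theta_j)f\|_2^2=\langle(\Pi_j-\Theta_j)f,f\rangle-2\Rea\langle(\Pi_j-\Theta_j)f,\Theta_jf\rangle\le CK\sqrt\tau.
\]
For $l\le n$ we have the telescoping identity
\[
(\Pi_1\cdots\Pi_l-\Theta_1\cdots\Theta_l)\phi=\sum_{j=1}^l\Pi_1\cdots\Pi_{j-1}(\Pi_j-\Theta_j)\Theta_{j+1}\cdots\Theta_l\phi.
\]
Its left side therefore has norm at most $C(K\sqrt\tau)^{1/2}$. Now take $l=n$ and pair with $\phi$. The $j$th term becomes
\[
\big\langle(\Pi_j-\Theta_j)\Theta_{j+1}\cdots\Theta_n\phi,\ \Pi_1\cdots\Pi_{j-1}\phi\big\rangle.
\]
Replacing the second entry by $\Theta_1\cdots\Theta_{j-1}\phi$ costs $CK\sqrt\tau$, by the two norm bounds. The resulting term is at most $CK\sqrt\tau$ in modulus, by Lemma~\ref{lem:half}. This proves the bound $CK\sqrt\tau$ for $\delta=\infty$. By (\ref{eq:circle}), the radial cutoff adds at most $CK\tau$. Also $\mathcal M\le1$ trivially.

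\subsection*{The lower bound}

After a translation, $\Omega\supset[-b,b]^D$ for some $b>0$. Since $\mathcal M$ is nondecreasing in $K$, it suffices to treat $K_0\le K\le2\sqrt{b/\tau}$. Put $a=K\sqrt{b\tau}/2\le b$. Divide the segment $[-a,a]$ of the first axis into $K$ equal parts, and place the sources at their midpoints. Write $X=(x,X')$. If $|x|\le a$ and $b/2\le|X'|\le b$, then
\[
0\le S(X)-|X'|\le\frac{b\tau/4}{2|X'|}\le\frac\tau4,\qquad\text{so}\qquad\Rea\big(e^{-i|X'|/\tau}\phi(X)\big)\ge\frac34.
\]
Fix a Schwartz function $\psi\ge0$ with $\int\psi=1$ and $\int_{-1}^1\psi\ge\frac34$, whose Fourier transform is supported in some interval $[-M,M]$. Since $|\phi|\le1$, for these $X'$ we get
\[
\Big|\int\phi(x,X')\psi(x/a)\,dx\Big|\ge\Big(\frac9{16}-\frac14\Big)a\ge\frac a4.
\]
Put $\gamma=M\tau/a$. By the Cauchy--Schwarz inequality, the part of $\phi(\cdot,X')$ with $|\xi_1|\le\gamma$ has squared norm at least $a/(16\|\psi\|_2^2)$. Integrating over $X'$ gives
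\[
\mu_\tau\{|\xi_1|\le\gamma\}\ge C^{-1}K\sqrt\tau.
\]
By (\ref{eq:circle}), for small $\tau$ at least half of this mass lies where $||\xi|-1|\le\min(\delta,\frac12)$. We may also assume $\gamma\le\frac14$. Each such $\xi$ then has $|\xi_j|>1/(4D)$ for some $j\ge2$. So it belongs to one of the $2(D-1)$ bins
\[
B_j^\pm=\{||\xi|-1|\le\delta,\ \ |\xi_1|<\pm4D\gamma\,\xi_j\}.
\]
One of these has $\mu_\tau(B_j^\pm)\ge C^{-1}K\sqrt\tau$.

If $\nabla S_k(X)\in B_j^\pm$, then $x$ is within $C\gamma$ of the first coordinate of $Y_k$. Hence $\nu(B_j^\pm)\le CK\gamma\le C\sqrt\tau$. Taking $K_0$ large proves Theorem~\ref{thm:K}.

\section{Significance of the results and concluding remarks}

For a fixed planar point-set, the spectrum is accurate on bins much narrower than the Fresnel angle $\sqrt\tau$, down to the scale $\tau$ at which different cells interfere. The scale $\sqrt\tau$ returns when the sources are allowed to approach each other, and it then limits their number.

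\subsection{Advantages of the quantitative formulation}

The estimator needs no trimming, so it can be formed without knowing the Voronoi diagram. The iterated limits of \cite{GR12} are replaced by explicit rules for the parameters. For example, by (\ref{eq:dens}), the choice $\Delta=\sqrt\tau$ recovers the density with uniform error $O(\sqrt\tau)$. A guarantee valid for all bins and all sets of $K$ points requires $\tau$ to be small compared with $K^{-2}$.

\subsection{Possible Extensions}

Theorems~\ref{thm:main} and \ref{thm:res} are proved only in the plane, and it would be natural to look for the analogue of the jump $J$ in higher dimensions. All our statements concern the continuous Fourier transform. A version for sampled data would also have to control aliasing, as is done in one dimension in \cite{GR14}.

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
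We have
\[
r_m(X)=\int\check m(z)\big[\phi(X+\tau z)-e^{iz\cdot\nabla S(X)}\phi(X)\big]dz,
\]
which gives the bound on $\|r_m\|_\infty$. Convexity and $\sqrt{1+t}\le1+t/2$ give
\[
0\le S_k(X+\tau z)-S_k(X)-\tau z\cdot\nabla S_k(X)\le\frac{\tau^2|z|^2}{2S_k(X)}.
\]
The bracket is therefore bounded in modulus by
\[
\sum_k\Big(|1_{U_k}(X+\tau z)-1_{U_k}(X)|+1_{U_k}(X)\frac{\tau|z|^2}{2S_k(X)}\Big).
\]
Each $U_k$ is a convex subset of $\Omega$ or a difference of two such sets. Integrating along lines parallel to $z$ shows that the first term has integral at most $C\tau|z|$. The second has integral at most $C\tau|z|^2$, because $D\ge2$. This bounds $\|r_m\|_1$.

For (\ref{eq:weighted}), the first term is supported in the parallelograms swept out by translating the edges of $U_k$ through $-\tau z$. The integral of $|X-Z|^{-1/2}$ along any translate of an edge is bounded, so each parallelogram contributes $O(\tau|z|)$. For the second term, $\int_{U_k}S_k^{-1}|X-Z|^{-1/2}dX$ is bounded uniformly in $Z$.
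\end{proof}

\section{Proof of Lemma~\ref{lem:rem}}\label{app:rem}
\begin{proof}
We first show that $f=1_Ie^{is/\tau}$, with $I=I_k(h)$, satisfies
\begin{equation}\label{eq:Hf}
|Hf(x)|\le C+\sum_{c\in\partial I}\log^+\frac{\ell(x)}{2|x-c|}.
\end{equation}
The function $\ell$ is $1$-Lipschitz, and $|s'|\ell\le2\tau$. Split the integral for $Hf(x)$ into three ranges.

In the range $|x'-x|\le\ell(x)/2$ we have $|s'(x')|\le4\tau/\ell(x)$. So replacing $e^{is(x')/\tau}$ by $e^{is(x)/\tau}$ costs $O(1)$. The principal value of $\int1_I(x')(x-x')^{-1}dx'$ over this range is bounded by the sum in (\ref{eq:Hf}).

In the range $\ell(x)/2<|x'-x|\le|x|/2$, apply (\ref{eq:vdc}) with $p=|x|/2$. The amplitude $1/(x-x')$ has supremum and variation $O(1/\ell(x))$, and $\ell(p)\le2\ell(x)$. The contribution is $O(1)$.

In the remaining range, $|x'-x|>\frac12\max(|x|,\ell(x))\ge\ell(0)/4$. Now (\ref{eq:vdc}) with $p=0$ gives $O(1)$. This proves (\ref{eq:Hf}).

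A term of the sum in (\ref{eq:Hf}) is nonzero only if $|x-c|\le C\sqrt\tau$. By Lemma~\ref{lem:geom}, the point $X=(x,h)$ is then within $C(|x|+\sqrt\tau)$ of some $Z\in\mathcal Z_k$. By (\ref{eq:ell}),
\[
0\le\log(\ell(x)/\tau)\le(\ell(x)/\tau)^{1/2}\le C|X-Z|^{-1/2}.
\]
Consequently
\[
|H\phi_k(X)|\le C+C\sum_{Z\in\mathcal Z_k}|X-Z|^{-1/2}+\sum_{c\in\partial I_k(h)}\log^+\frac\tau{|x-c|}.
\]
The last sum has integral $O(\tau)$ over the plane. Pair the three terms with $r_{m_\omega}$, using respectively the $L^1$ bound, the weighted bound and the $L^\infty$ bound of Lemma~\ref{lem:smooth}. Since $\|m_\omega\|_*$ does not depend on $\omega$, each pairing is $O(\tau)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cross}}\label{app:cross}
\begin{proof}
Use coordinates $(x,y)$ along $e'(\omega)$ and $e(\omega)$, centered so that $Y_j=(\alpha,\beta)$ and $Y_k=(-\alpha,-\beta)$. The bisector $\alpha x+\beta y=0$ separates the two cells. If $\alpha=0$, almost no horizontal line meets both, and the inner product is zero.

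Let $\alpha\ne0$, and fix a line of height $y$ meeting both cells. Let $f_j$ and $f_k$ be the restrictions of $A\phi_j$ and $\phi_k$ to it. Their supports lie on opposite sides of $c=-\beta y/\alpha$. For $x$ and $x'$ on opposite sides we use the classical factorization of Carleman's kernel,
\[
\frac1{|x-x'|}=\int_0^\infty e^{-\lambda|x-c|}e^{-\lambda|x'-c|}d\lambda.
\]
With $\mathcal A_j(\lambda)=\int f_j(x)e^{-\lambda|x-c|}dx$, and $\mathcal A_k$ defined likewise, it gives
\[
|\langle Hf_j,f_k\rangle|\le\pi^{-1}\|\mathcal A_j\|_{L^2(0,\infty)}\|\mathcal A_k\|_{L^2(0,\infty)}.
\]
Let $p_j=|c-\alpha|$ and $p_k=|c+\alpha|$ be the distances from $c$ to the stationary points of the two phases. The amplitude $A$ has uniformly bounded variation on slices. Split $\mathcal A_j$ at $|x-c|=p_j/2$. The inner part is trivially $O(1/\lambda)$. Applying (\ref{eq:vdc}) and (\ref{eq:ell}) to both parts, we obtain
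\[
|\mathcal A_j(\lambda)|\le C\min\Big(\frac1\lambda,\frac\tau{p_j}\Big)+C\sqrt\tau\,e^{-\lambda p_j/2}.
\]
Hence $\|\mathcal A_j\|_2^2\le C\tau/p_j$, and similarly for $k$. Now $\int_0^1|T^2t^2-1|^{-1/2}dt\le C(1+T)^{-1/2}$ for $T\ge0$. Therefore
\[
|\langle H(A\phi_j),\phi_k\rangle|\le C\tau\int_{-C_0}^{C_0}\Big|\frac{\beta^2y^2}{\alpha^2}-\alpha^2\Big|^{-1/2}dy\le\frac{C\tau}{\sqrt{\alpha^2+|\beta|}}.
\]
The denominator is bounded below independently of $\omega$, because $\alpha^2+\beta^2=|Y_j-Y_k|^2/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:slice}}\label{app:slice}
\begin{proof}
\emph{Reduction to sine integrals.} Write $t=s(x)$ and $t'=s(x')$. Then
\[
\Rea\langle H(Af),f\rangle=\frac1\pi\iint_{I\times I}\frac{A(x)+A(x')}2\,\frac{\sin((t-t')/\tau)}{x-x'}\,dx\,dx'.
\]
Since $t^2-t'^2=x^2-x'^2$, we have
\[
\frac1{x-x'}=\frac{x+x'}{(t-t')(t+t')}.
\]
By symmetry we may replace $x+x'$ by $2x'$, and $x'dx'=t'dt'$. Put $n_u=1$ at right endpoints $u$ of $I$ and $n_u=-1$ at left endpoints. As $\sum_un_u=0$, we obtain the exact formula
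\[
\Rea\langle H(Af),f\rangle=\frac1\pi\sum_{u\in\partial I}n_u\int_I\int_t^{s(u)}G(t,t')\frac{\sin((t'-t)/\tau)}{t'-t}\,dt'\,dx,
\]
where
\[
G(t,t')=\frac{t'\,[\chi(h/t)+\chi(h/t')]}{t+t'}.
\]
Let $\kappa(t)=t\chi(h/t)$. Its derivative is a fixed smooth function of $h/t\in[-1,1]$, so it is bounded and has bounded variation on $[|h|,\infty)$. Thus
\[
\frac{G(t,t')-A(x)}{t'-t}=\frac1{t+t'}\int_0^1\kappa'\big(t+\lambda(t'-t)\big)d\lambda
\]
has supremum and variation $O(1/t)$ as a function of $t'$. One integration by parts shows that the inner integral equals
\[
A(x)\operatorname{Si}\Big(\frac{s(u)-s(x)}\tau\Big)+O\Big(\frac\tau{s(x)}\Big),\qquad\operatorname{Si}(z)=\int_0^z\frac{\sin\lambda}\lambda d\lambda.
\]

Write $\operatorname{Si}(z)=\frac\pi2\sgn z+\Psi_0(z)$. For almost every $x$,
\[
\frac12\sum_un_u\sgn(|u|-|x|)=1_I(|x|)-1_I(-|x|).
\]
Since $A$ is even, the sign function contributes
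\[
\int_0^\infty A(x)\big[1_I(x)+1_I(-x)\big]\big[1_I(x)-1_I(-x)\big]dx=\int_IA\sgn x\,dx.
\]
Hence the left side of Lemma~\ref{lem:slice} equals
\begin{equation}\label{eq:Lsum}
\frac1\pi\sum_{c,u\in\partial I}n_cn_u\Lambda(c,u)+O\Big(\tau\int_I\frac{dx}s\Big),
\end{equation}
where
\[
\Lambda(c,u)=\int_0^cA(x)\Psi_0(z)\,dx,\qquad z=z(x)=\frac{s(u)-s(x)}\tau.
\]

\emph{Evaluation of $\Lambda$.} We have $\Psi_0(z)=-\int_1^\infty\lambda^{-1}\sin(\lambda z)d\lambda$. Its successive primitives
\[
\Psi_1(z)=\int_1^\infty\frac{\cos\lambda z}{\lambda^2}d\lambda,\qquad\Psi_2(z)=\int_1^\infty\frac{\sin\lambda z}{\lambda^3}d\lambda
\]
are Lipschitz, and $\Psi_1(0)=1$. All three functions are $O(1/(1+|z|))$.

The functions $s$ and $s\chi(h/s)$ are smooth and homogeneous of degree one in $(x,h)\ne0$, and $s\le C_0$ in the range considered. So the odd function $g=s\chi(h/s)/x$ and the function $g_1=g'/s'$ satisfy
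\[
|g|\le C|x|^{-1},\quad|g'|\le C|x|^{-2},\quad|g_1|\le C|x|^{-3},\quad|g_1'|\le C|x|^{-4}.
\]
As $\Lambda$ is odd in $c$ and even in $u$, take $c,u\ge0$. Put $x_0=\sqrt\tau/2$. For $c\ge x_0$, integration by parts gives
\begin{equation}\label{eq:parts}
\Lambda(c,u)=\int_0^{x_0}A\Psi_0(z)dx-\tau\big[g\Psi_1(z)\big]_{x_0}^c+\tau\int_{x_0}^cg'\Psi_1(z)dx.
\end{equation}
This shows that $\Lambda=O(\sqrt\tau)$, which is also clear for $c<x_0$. The main term in the lemma is $O(\sqrt\tau)$ as well. The lemma is thus proved when $q<\sqrt\tau$.

Let $q\ge\sqrt\tau$. For $0\le x\le q/2$ we have $z\ge q^2/(C\tau)$, so each $\Psi_j(z)$ is $O(\tau/q^2)$. The first integral in (\ref{eq:parts}) and the boundary term at $x_0$ are therefore $O(\tau^{3/2}/q^2)$. We integrate the last term by parts again and split at $q/2$. It becomes
\[
-\tau^2\big[g_1\Psi_2(z)\big]_{x_0}^c+\tau^2\int_{x_0}^cg_1'\Psi_2(z)dx=O\Big(\frac{\tau^3}{x_0^3q^2}+\frac{\tau^2}{q^3}\Big)=O\Big(\frac{\tau^{3/2}}{q^2}\Big).
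\]
For endpoints of either sign we conclude that
\[
\Lambda(c,u)=-\tau g(c)\,\Psi_1\Big(\frac{s(u)-s(c)}\tau\Big)+O\Big(\frac{\tau^{3/2}}{q^2}\Big).
\]

The terms $c=u$ in (\ref{eq:Lsum}) give the main term of the lemma. Since $\Psi_1$ is even, a pair $c\ne u$ contributes, up to the same error,
\[
\pm\frac\tau\pi\,[g(c)+g(u)]\,\Psi_1\Big(\frac{s(u)-s(c)}\tau\Big).
\]
Here $|g(c)+g(u)|\le C|c+u|/q^2$. For opposite signs this follows from the oddness of $g$ and the mean value theorem. For equal signs it follows from $|c+u|\ge2q$. Also $|s(u)-s(c)|\ge q|c+u|/(2C_0)$. The pair thus contributes $O(\tau^2/q^3)=O(\tau^{3/2}/q^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
\begin{proof}
The contribution of the $k$th cell to the left side is
\[
\frac{e^{-iy_k/\tau}}{\sqrt{2\pi}}\int e^{-i\sigma(y_k+h)}e^{-ih/\tau}\Gamma_k(h)\,dh,\qquad\Gamma_k(h)=\frac1{\sqrt{2\pi\tau}}\int_{I_k(h)}e^{is/\tau}dx.
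\]
Define $\Gamma(h)$ in the same way with $[-C_0,C_0]$ in place of $I_k(h)$. It does not depend on $\omega$, and it is bounded for $|h|\le C_0$ by (\ref{eq:vdc}). For $h\ne0$, the phase $s$ has the single stationary point $0$, with $s''(0)=1/|h|$. The stationary phase formula \cite[Chapter VIII]{Stein} gives
\[
e^{-i|h|/\tau}\Gamma(h)\to e^{i\pi/4}\sqrt{|h|}.
\]
By dominated convergence this also holds in $L^1(-C_0,C_0)$.

Let $\iota(h)=1$ if $0\in I_k(h)$, and $\iota(h)=0$ otherwise. The difference $\Gamma_k-\iota\Gamma$ vanishes for empty slices. For the others it involves only intervals in $\{|x|\ge q\}$, so it is $O(\sqrt\tau/(q+\sqrt\tau))$. By (\ref{eq:q}) and the Cauchy--Schwarz inequality, its $L^1$ norm is $O(\tau^{1/4})$.

We may therefore replace $\Gamma_k$ by $e^{i\pi/4}\iota(h)\sqrt{|h|}e^{i|h|/\tau}$, with a uniform error $o(1)$. The part $h>0$ gives $e^{i\pi/4}e^{-iy_k/\tau}\hat b_k$. The part $h<0$ is an integral of $e^{-2ih/\tau}$ against an amplitude of variation $O(1+M)$, so it is $O((1+M)\tau)$.
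\end{proof}

\section{Proof of Lemma~\ref{lem:half}}\label{app:half}
\begin{proof}
Work on a line parallel to $v_j$ that contains no source, with coordinate $x$. On it, $\Pi_j-\Theta_j=\frac12(H-\sgn S_x)$. It suffices to prove the bound for the restrictions of $f$ and $\tilde f$ to such a line, and then to integrate over the lines meeting $\Omega$.

Each restriction consists of at most $K$ waves $e^{iS_k/\tau}$ on nonoverlapping intervals. Mark the endpoints of all these intervals and the projections of the sources onto the line. There are at most $5K$ marks. If $p(x)$ is the distance to the nearest one, then
\begin{equation}\label{eq:marks}
\int_{\mathbb R}\min\big(1,\tau/p(x)^2\big)dx\le CK\sqrt\tau.
\end{equation}

For any $\eta\in C_c^3(-2,2)$,
\begin{equation}\label{eq:pv}
\frac i\pi\,\pv\int\eta(u)e^{-i\lambda u}\frac{du}u=\eta(0)\sgn\lambda+O\Big(\frac{\|\eta\|_{C^3}}{1+\lambda^2}\Big).
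\end{equation}
Indeed, the left side equals $\int\check\eta(\kappa)\sgn(\lambda-\kappa)d\kappa$, and $\check\eta(\kappa)=O(\|\eta\|_{C^3}(1+|\kappa|)^{-3})$. Fix $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$, and define
\[
H_0f(x)=\frac i\pi\,\pv\int\eta(u)f(x-\sqrt\tau u)\frac{du}u.
\]

\emph{The long-range part.} By (\ref{eq:pv}), $H-H_0$ multiplies $e^{i\kappa x}$ by $O(1/(1+\tau\kappa^2))$. The operator $\mathcal Gf(x)=\int_0^\infty e^{-u}f(x-\sqrt\tau u)du$ multiplies it by $1/(1+i\sqrt\tau\kappa)$. Hence
\[
|\langle(H-H_0)f,\tilde f\rangle|\le C\|\mathcal Gf\|_2\|\mathcal G\tilde f\|_2.
\]
Let $p=p(x)$. On $[x-p/2,x]$, $f$ is zero or a single wave whose stationary point is at distance at least $p/2$. By (\ref{eq:vdc}) and (\ref{eq:ell}),
\[
|\mathcal Gf(x)|\le C\sqrt\tau/p+e^{-p/(2\sqrt\tau)}\le C\sqrt\tau/p.
\]
Also $|\mathcal Gf|\le1$, and the same bounds hold for $\tilde f$. By (\ref{eq:marks}), the long-range part is at most $CK\sqrt\tau$.

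\emph{The short-range part.} Since $|\tilde f|\le1$, it remains to show that
\begin{equation}\label{eq:short}
\|H_0f-(\sgn S_x)f\|_1\le CK\sqrt\tau.
\end{equation}
On $\{p<2\sqrt\tau\}$, $H_0f$ depends only on the values of $f$ in $\{p<3\sqrt\tau\}$. The latter set has measure $O(K\sqrt\tau)$. As $H_0$ is bounded on $L^2$, the Cauchy--Schwarz inequality gives the required bound on $\{p<2\sqrt\tau\}$.

Let $p(x)\ge2\sqrt\tau$. Within $\sqrt\tau$ of $x$, $f$ is either zero or a single wave $e^{is/\tau}$. In the second case, measure $x$ from the stationary point of $s$, so that $|x|\ge p$. Then
\[
f(x-\sqrt\tau u)=f(x)e^{-i\lambda\Phi(u)},\qquad\lambda=\frac{s'(x)}{\sqrt\tau},\qquad\Phi(u)=\frac{s(x)-s(x-\sqrt\tau u)}{\sqrt\tau\,s'(x)}.
\]
For $x'$ of the same sign as $x$, the ratio $s'(x')/s'(x)$ lies between $1$ and $x'/x$. So $\frac12\le\Phi'\le\frac32$ on $[-1,1]$. For $l\ge2$, homogeneity gives $|s^{(l)}|\le C_ls^{1-l}\le C_l|s'||x|^{1-l}$. So each derivative of $\Phi$ is uniformly bounded on $[-1,1]$.

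We may therefore take $\Phi$ as the variable of integration in $H_0f(x)$. The new amplitude is $\eta(u)\Phi(u)/(u\Phi'(u))$. It equals $1$ at the origin and has bounded $C^3$ norm. Since $|\lambda|\ge p/(C\sqrt\tau)$, (\ref{eq:pv}) gives
\[
H_0f(x)=\sgn(s'(x))f(x)+O(\tau/p^2).
\]
Together with (\ref{eq:marks}), this proves (\ref{eq:short}).
\end{proof}

\end{document}
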